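# Limits of Lyapunov Ellipsoids under $L_p$-Bounded Disturbances: Sharp Order of Loss for $1<p<2$ and Unbounded Loss for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three Hölder pairs $(p,q)$, Peregudin and Furtat matched ellipsoidal bounds on the states reachable with $L_p$-bounded inputs with bounds on the $L_q$-norm of the free response. We extend these bounds to all $1<p\le\infty$ and determine their worst-case loss for stable linear systems of order $n$. For $p>2$, the best ellipsoid certified by a Lyapunov function can lose an arbitrarily large factor, already for $n=2$. For $1<p<2$, the worst-case factor equals $\sqrt{\min\{q,n\}}\;n^{1/2-1/q}$ up to absolute constants. In this range, under standard regularity assumptions, convex programs give three designs that lose at most a factor of the same order: a static state feedback against the optimal $L_q$ cost, a linear observer against all estimators, and a plant-order output feedback against all strictly proper linear time-invariant controllers. The power of $n$ cannot be lowered by any other ellipsoid or, in the state-feedback problem, by any linear controller.

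**Index Terms.** Invariant ellipsoids, linear matrix inequalities, lower bounds, output feedback, reachable sets, system norms.

## I. Introduction

Ellipsoids are a standard means of bounding the response of a linear system to unknown disturbances. They are described by matrix inequalities, and these inequalities carry over to controller design [2]–[4].

Peregudin and Furtat [1] organized such bounds around a duality. They related outer ellipsoids for the set $\mathcal R_p$ of states reachable with $\|u\|_p\le1$ to inner ellipsoids for the set $\mathcal O_q$ of initial states with $\|y\|_q\le1$. They treated $(p,q)=(\infty,1),(2,2),(1,\infty)$ and remarked that these pairs are Hölder conjugate. This raises two questions: what happens between the three pairs, and how accurate can the ellipsoids be?

Information on accuracy is available at the three pairs themselves. At $q=2$ the Gramians are exact. At $q=1$ the conservatism of the $\ast$-norm was exhibited in [5]. At $q=\infty$, Li and Zhou [6] recently proved that the best quadratic Lyapunov bound on $\sup_t\sigma_{\max}(e^{At})$ has worst-case loss exactly $2(n-1)$ for $n\ge2$. For other exponents, reachable sets can be studied through the maximum principle [7], but we know of no accuracy result for Lyapunov ellipsoids.

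Our answer is expressed through the function
$$\Gamma_q(n):=\sqrt{\min\{q,n\}}\;n^{1/2-1/q}.\tag{1}$$
We prove the following.

- For $1\le q<\infty$, $q\neq2$, one matrix inequality with a scalar parameter describes all Lyapunov ellipsoids. It must hold for *some* parameter value if $q<2$, and for *all* values if $q>2$.
- For $q<2$ and $n\ge2$ the worst-case loss is infinite. For $2<q<\infty$ it lies between $\Gamma_q(n)/13$ and $\sqrt6\,\Gamma_q(n)$. One explicit family of SISO systems gives both lower bounds.
- For $2<q<\infty$, under the plant assumptions of [1], the upper bound extends to state feedback, filtering and output feedback. A second example shows that no linear controller improves the power of $n$ in the state-feedback result.

Section II contains the analysis results, and Sections III and IV treat synthesis. Section V relates them to earlier work, Section VI states what remains open, and Section VII concludes. All proofs are in the Appendix.

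### A. Notation

Throughout,
$$1\le q<\infty,\qquad \frac1p+\frac1q=1,\qquad s:=1-\frac2q=\frac2p-1.$$
For $q\ne2$ we put $\rho(\lambda):=|\lambda/s|^s$. We write $\operatorname{He}M=M+M^\top$ and $\langle M,N\rangle=\operatorname{trace}(M^\top N)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Unless another interval is named, $\|f\|_q$ is the $L_q(0,\infty)$-norm of $|f(t)|$. A matrix is stable if its eigenvalues have negative real parts. Empty matrices are allowed.

## II. Analysis: Lyapunov Ellipsoids and Their Conservatism

### A. Preliminaries on Reachability and Observability

Let
$$\mathcal S:\quad \dot x=Ax+Bu,\qquad y=Cx$$
be a stable, controllable and observable system of order $n$. Put $N_q(x):=\|Ce^{At}x\|_q$. As in [1], the *hardly observable set* is $\mathcal O_q=\{x\mid N_q(x)\le1\}$. The *easily reachable set* $\mathcal R_p$ is the closure of the set of states reachable from zero with $\|u\|_p\le1$. The associated gains are
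$$\|\mathcal S\|_{q,i}=\max_{|u_0|\le1}N_q(Bu_0),\qquad \|\mathcal S\|_{\infty,p}=\max_{x\in\mathcal R_p}|Cx|.$$

By Hölder duality, the support function of $\mathcal R_p$ is $\xi\mapsto\|B^\top e^{A^\top t}\xi\|_q$. Thus $\mathcal R_p$ is the polar of the set $\mathcal O_q$ of the transposed system $\mathcal S^\top=(A^\top,C^\top,B^\top)$, and $\|\mathcal S\|_{\infty,p}=\|\mathcal S^\top\|_{q,i}$. It therefore suffices to study $\mathcal O_q$.

### B. Ellipsoidal Approximations for General Hölder Pairs

Call $Q\succ0$ a *$q$-certificate* for $(C,A)$ if $V(x)=(x^\top Qx)^{q/2}$ satisfies $\dot V+|y|^q\le0$ along $\dot x=Ax$. With $\Delta:=-QA-A^\top Q$, this means
$$\frac q2\,(x^\top Qx)^{q/2-1}\,x^\top\Delta x\ \ge\ |Cx|^q\qquad\text{for all }x\ne0.\tag{2}$$
Integration gives $N_q(x)^2\le x^\top Qx$, so the *Lyapunov ellipsoid* $\{x\mid x^\top Qx\le1\}$ lies in $\mathcal O_q$. Dually, a $q$-certificate $P$ for $(B^\top,A^\top)$ gives $\mathcal R_p\subset\{x\mid x^\top P^{-1}x\le1\}$.

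**Theorem 1.** *Let $Q\succ0$, and consider the inequality*
$$QA+A^\top Q-\lambda Q+\rho(\lambda)\,C^\top C\preceq0.\tag{3}$$

*(i) For $1\le q<2$, $Q$ is a $q$-certificate iff (3) holds for some $\lambda<0$.*

*(ii) For $2<q<\infty$, $Q$ is a $q$-certificate iff (3) holds for all $\lambda>0$. This part needs no assumptions on $(C,A)$.*

For $q=1$ and $\lambda=-\alpha$, (3) becomes $QA+A^\top Q+\alpha Q+\frac1\alpha C^\top C\preceq0$, the inequality form of the dual equation of [1]. For $q=2$, (2) is the Lyapunov inequality for the observability Gramian. Setting $s=1$ in (ii) gives $\Delta\succeq0$ and $Q\succeq C^\top C$, the nonstrict form of the condition for $q=\infty$ in [1], [2].

**Remark 1.** For $q>2$ the certificates form a convex set. If $q$ is rational, a power substitution turns (ii) into semidefiniteness of a univariate matrix polynomial. Such polynomials are sums of squares [11], so the condition is a finite linear matrix inequality (LMI). For $q=4$, the substitution $\lambda=2\tau^2$ gives
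$$\begin{bmatrix}\Delta&S-C^\top C\\ S^\top-C^\top C&2Q\end{bmatrix}\succeq0\quad\text{for some }S=-S^\top .$$

### C. Worst-Case Loss for Sets and System Norms

Define the worst-case loss and the certified gain by
$$\kappa_q(n):=\sup_{\mathcal S}\ \inf_Q\ \max_{x\ne0}\frac{\sqrt{x^\top Qx}}{N_q(x)},\qquad \|\mathcal S\|_{[q]}^2:=\inf_Q\lambda_{\max}(B^\top QB).$$
Here $\mathcal S$ ranges over the systems of order $n$ described above, with any numbers of inputs and outputs, and $Q$ ranges over $q$-certificates. The value $\|\mathcal S\|_{[1]}$ is the $\ast'$-norm of [1], and the formal case $q=\infty$ is its $\omega$-norm. Whenever $\kappa_q(n)$ is finite,
$$\|\mathcal S\|_{q,i}\le\|\mathcal S\|_{[q]}\le\kappa_q(n)\,\|\mathcal S\|_{q,i}.$$

The lower bounds use the SISO systems
$$\mathcal S_{n,R}:\quad \dot x_k=-R^kx_k+(-1)^ku\quad(k=1,\dots,n),\qquad y=\sum_{k=1}^nR^{k/q}x_k,\tag{4}$$
with $R\ge81$. They are stable, controllable and observable.

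**Theorem 2 (Main result).** *Let $2<q<\infty$ and $n\ge1$.*

*(i) Every stable observable pair $(C,A)$ of order $n$ has a $q$-certificate $Q$ with*
$$N_q(x)\le\sqrt{x^\top Qx}\le\sqrt6\,\Gamma_q(n)\,N_q(x)\qquad\text{for all }x.$$

*(ii) The system $\mathcal S=\mathcal S_{n,81}$ satisfies $\|\mathcal S\|_{[q]}\ge\frac1{13}\Gamma_q(n)\,\|\mathcal S\|_{q,i}$.*

*Consequently, $\frac1{13}\Gamma_q(n)\le\kappa_q(n)\le\sqrt6\,\Gamma_q(n)$.*

By polarity, for $1<p<2$ there is always a certified ellipsoid between $\mathcal R_p$ and $\sqrt6\,\Gamma_q(n)\,\mathcal R_p$, and this order is optimal. On the other side of the Gramian case there is no such bound.

**Theorem 3.** *Let $1\le q<2$, $n\ge2$ and $R\ge81$. Then $\mathcal S=\mathcal S_{n,R}$ satisfies*
$$\|\mathcal S\|_{[q]}\ge(8n)^{-1/q}R^{1/q-1/2}\,\|\mathcal S\|_{q,i}.$$
*In particular, $\kappa_q(n)=\infty$.*

For $q>2$, dropping the Lyapunov condition does not improve the power of $n$.

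**Proposition 1.** *Fix $2<q<\infty$ and $n$. If any symmetric $Q$ satisfies $N_q(x)^2\le x^\top Qx\le\kappa^2N_q(x)^2$ for the system (4) and all $x$, then $\kappa\ge(1-o(1))\,n^{1/2-1/q}$ as $R\to\infty$.*

## III. Synthesis: State-Feedback and Filtering

In Sections III and IV we assume $2<q<\infty$, that is, $1<p<2$.

### A. State-Feedback

Consider the plant of order $n$
$$\dot x=Ax+Bu,\qquad z=Cx+Du,\qquad x(0)=x_0.\tag{5}$$
Assume that $(A,B)$ is stabilizable, $(C,A)$ is observable, $C^\top D=0$, and $D^\top D$ is invertible. Let
$$J_q(x_0):=\inf_u\|z\|_q ,$$
where the infimum is over all open-loop inputs. No controller, linear or nonlinear, has a smaller cost.

**Problem 1.** Find a gain $K$ such that the cost of $u=Kx$ is within a guaranteed factor of $J_q(x_0)$ for every $x_0$.

All designs below use the convex constraints
$$\begin{bmatrix}\lambda\mathbf P-\operatorname{He}\mathbf A&\rho(\lambda)^{1/2}\mathbf C^\top\\ \rho(\lambda)^{1/2}\mathbf C&I\end{bmatrix}\succ0\quad\text{for all }\lambda\ge0,\tag{6}$$
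$$\begin{bmatrix}\mathbf P&\mathbf B\\ \mathbf B^\top&\gamma^2I\end{bmatrix}\succ0.\tag{7}$$
For state feedback the variables are $P=P^\top$ and $Y$, and
$$\mathbf P=P,\qquad \mathbf A=AP+BY,\qquad \mathbf C=CP+DY.$$

**Theorem 4.** *Let $\gamma=\sqrt6\,\Gamma_q(n)$. There exist $P,Y$ satisfying (6), and satisfying (7) for every vector $\mathbf B=x_0$ with $J_q(x_0)\le1$. The feedback $u=Kx$ with $K=YP^{-1}$ is stabilizing, $P^{-1}$ is a $q$-certificate for the closed loop, and*
$$\|z\|_q\le\sqrt{x_0^\top P^{-1}x_0}\le\sqrt6\,\Gamma_q(n)\,J_q(x_0)\qquad\text{for all }x_0.$$

The same $K$ is therefore within the factor $\sqrt6\,\Gamma_q(n)$ of the optimal impulse-to-$L_q$ gain for every disturbance matrix $B_w$. For a given $B_w$ one need not know $J_q$: it suffices to minimize $\gamma$ subject to (6) and (7) with $\mathbf B=B_w$.

The next lower bound concerns true performance and involves no ellipsoids. It covers dynamic and time-varying linear controllers of any order.

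**Theorem 5.** *For every $n\ge2$ there is a plant (5) of order $n$, with two control inputs and satisfying the above assumptions, with the following property. For every linear map $x_0\mapsto u(\cdot)$, some $x_0\ne0$ gives*
$$\|z\|_q\ge\tfrac1{300}\,n^{1/2-1/q}\,J_q(x_0).$$

Thus, for fixed $q$, the worst-case price of linearity in the $L_q$ regulator problem has exact order $n^{1/2-1/q}$, and a static gain attains this order.

### B. Filtering

Consider the plant of order $n$ and the observer
$$\dot x=Ax+Bw,\qquad y=Cx+Dw,\qquad \dot{\hat x}=A\hat x+L(C\hat x-y),$$
with $x(0)=\hat x(0)=0$. Assume that $(C,A)$ is detectable, $(A,B)$ is controllable, $BD^\top=0$, and $DD^\top$ is invertible. Let $\mathcal S_L$ be the error system from $w$ to $C_z(x-\hat x)$. Define
$$\nu(C_z):=\inf_{\hat z}\ \sup_{T>0}\ \sup_{\|w\|_p\le1}|C_zx(T)-\hat z(T)|,$$
where $\hat z(T)$ may be any function of $T$ and of $y\in L_p(0,T)$.

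**Problem 2.** Find $L$ such that $\|\mathcal S_L\|_{\infty,p}$ is within a guaranteed factor of $\nu(C_z)$.

**Theorem 6.** *Let $K$ be given by Theorem 4 for $(A^\top,C^\top,B^\top,D^\top)$, and let $L=K^\top$. Then $A+LC$ is stable and, for every $C_z$,*
$$\|\mathcal S_L\|_{\infty,p}\le\sqrt6\,\Gamma_q(n)\,\nu(C_z).$$

## IV. Synthesis: Output-Feedback Control

Consider the plant of order $n$
$$\dot x=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\qquad z=C_2x+D_2u.$$
We keep the assumptions of [1]:

- $(A,B_2)$ is stabilizable and $(C_1,A)$ is detectable;
- $(A,B_1)$ is controllable and $(C_2,A)$ is observable;
- $B_1D_1^\top=0$ and $C_2^\top D_2=0$, and $D_1D_1^\top$ and $D_2^\top D_2$ are invertible.

For a controller
$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi,\tag{8}$$
let $\mathcal S_c$ be the closed loop from $w$ to $z$. Let $\mu$ be the infimum of $\|\mathcal S_c\|_{q,i}$ over internally stabilizing controllers (8) of all finite orders.

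**Problem 3.** Find a controller of order $n$ whose gain is within a guaranteed factor of $\mu$.

We use the change of variables of [9]. The unknowns are $X=X^\top$, $Y=Y^\top$ and $M_0,M_1,M_2$, and
$$\begin{aligned}
\mathbf P&=\begin{bmatrix}Y&I\\I&X\end{bmatrix},&
\mathbf A&=\begin{bmatrix}AY+B_2M_1&A\\M_0&XA+M_2C_1\end{bmatrix},\\
\mathbf B&=\begin{bmatrix}B_1\\XB_1+M_2D_1\end{bmatrix},&
\mathbf C&=\begin{bmatrix}C_2Y+D_2M_1&C_2\end{bmatrix}.
\end{aligned}\tag{9}$$

**Theorem 7.** *Consider (6), (7) with the matrices (9) and $\gamma>0$.*

*(i) Given a solution, put $N=Y^{-1}-X$ and*
$$C_c=M_1Y^{-1},\qquad B_c=N^{-1}M_2,\qquad A_c=N^{-1}\big(M_0Y^{-1}-X(A+B_2C_c)\big)-B_cC_1.$$
*This controller has order $n$, is internally stabilizing, and gives $\|\mathcal S_c\|_{q,i}<\gamma$.*

*(ii) A solution exists whenever $\gamma>\sqrt6\,\Gamma_q(2n)\,\mu$.*

*(iii) For every $n$ there is a plant satisfying the assumptions, with $\mu>0$, for which a solution exists only if $\gamma\ge\frac1{13}\Gamma_q(n)\,\mu$.*

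The assumptions and the class (8) are invariant under transposition. Applying Theorem 7 to the transposed plant thus gives the same guarantee for $\|\mathcal S_c\|_{\infty,p}$, the peak of $z$ under disturbances with $\|w\|_p\le1$.

## V. Comparison with Known Results

### A. Comparison with the three classical pairs

| Exponents | Condition on $Q$ | Worst-case loss, $n\ge2$ |
|---|---|---|
| $p=\infty$, $q=1$ | dual invariant ellipsoid [1] | unbounded (Theorem 3; cf. [5]) |
| $2<p<\infty$ | (3) for some $\lambda<0$ | unbounded (Theorem 3) |
| $p=q=2$ | Gramian | $1$ |
| $1<p<2$ | (3) for all $\lambda>0$ | order $\Gamma_q(n)$ (Theorem 2) |
| $p=1$, $q=\infty$ | $\Delta\succeq0$, $Q\succeq C^\top C$ | $2(n-1)$ for the gain with $B=C=I$ [6] |

Interpolating between $q=2$ and $q=\infty$ would suggest a loss of $n^{1-2/q}$. Theorem 2 shows that for every fixed $2<q<\infty$ the true exponent is half as large. Linear growth appears only when $q$ is at least of order $n$.

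Our argument shares three ideas with [6]. Dual multipliers are read as a dissipative system. Its response is split at half time, following Boyd and Doyle [10]. Lyapunov matrices of systems with separated time scales are shown to be nearly diagonal. Examples with widely separated poles for the impulse-peak bound go back to Feron (see the notes in [2]).

The main new step is the first estimate in Lemma 2. It weights time by the tail energy of the dual system, and this halves the exponent. A fixed time weight is used in [6] for a different purpose, namely peak bounds under a discrete-time spectral margin.

### B. Comparison with unrestricted ellipsoids

Lewis [8] proved that every $n$-dimensional subspace of $L_q$ is within Banach–Mazur distance $n^{|1/2-1/q|}$ of Euclidean space. Hence $\mathcal O_q$ always has an ellipsoidal approximation of that quality, but the ellipsoid need not satisfy any Lyapunov inequality. Theorems 2 and 3 give the price of this requirement in the worst case. It is infinite for $q<2$ and of order $\sqrt{\min\{q,n\}}$ for $q>2$.

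## VI. Discussion

Theorem 2 is sharp in order, jointly in $n$ and $q$, but we have not optimized the absolute constants. Theorem 5 matches Theorem 4 for each fixed $q$. It does not decide whether the factor $\sqrt{\min\{q,n\}}$ is needed for the true cost of a static gain.

Theorem 7(iii) concerns the value of the convex program, and we do not claim that every controller of order $n$ loses as much. Likewise, Theorem 3 limits what a single Lyapunov ellipsoid can certify. It does not bound the true performance of the controllers of [1].

## VII. Conclusion

The three dualities of [1] belong to one family, whose behavior changes at the Gramian case. For $p>2$, the method requires a scalar search and has no accuracy bound depending only on $p$ and the order. For $1<p<2$, it is convex, its worst-case loss has exact order $\Gamma_q(n)$, and a guarantee of that order extends to the three synthesis problems.

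## Appendix: Proofs of Propositions and Theorems

### A. Proofs for Section II – Analysis

**Proof of Theorem 1.** For $x\ne0$ write $a=x^\top Qx$, $d=x^\top\Delta x$ and $c=|Cx|^2$.

(ii) Both conditions imply $d\ge0$. In that case,
$$\inf_{\lambda>0}\frac{\lambda a+d}{\rho(\lambda)}=a^s\Big(\frac{qd}2\Big)^{2/q}.$$
This value is at least $c$ exactly when (2) holds at $x$.

(i) Here
$$\inf_{\alpha>0}\big(\alpha a+\rho(\alpha)c\big)=\frac2q\,a^{1-q/2}c^{q/2},\tag{10}$$
so (3) with $\lambda=-\alpha$ implies (2).

For the converse we use a rank-one decomposition as in [13]. Let $X\succeq0$ with $\langle Q,X\rangle=1$, and put $\bar c=\langle C^\top C,X\rangle$. The matrix $X^{1/2}(C^\top C-\bar cQ)X^{1/2}$ has zero trace, so it has zero diagonal in some orthonormal basis $(v_j)$. The vectors $x_j=X^{1/2}v_j$ satisfy $X=\sum x_jx_j^\top$ and $|Cx_j|^2=\bar c\,x_j^\top Qx_j$.

By (2), $x_j^\top\Delta x_j\ge\frac2q\bar c^{\,q/2}x_j^\top Qx_j$. Summing over $j$ and using (10) gives
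$$\inf_{\alpha>0}\big\langle\alpha Q+\rho(\alpha)C^\top C-\Delta,\ X\big\rangle\le0.$$
The expression is convex in $\alpha$ and linear in $X$, which ranges over a compact convex set. By the minimax theorem, $\inf_\alpha\max_X$ is nonpositive. The maximum is continuous in $\alpha$ and, since $C\neq0$, tends to $+\infty$ as $\alpha\to0$ and as $\alpha\to\infty$. So the infimum is attained, which gives (3). ∎

**Lemma 1.** *For the system (4), $\|\mathcal S_{n,R}\|_{q,i}\le(n/q)^{1/q}$. Every $q$-certificate satisfies*
$$\frac12\sum_kQ_{kk}x_k^2\le x^\top Qx\le\frac32\sum_kQ_{kk}x_k^2,\qquad x^\top\Delta x\le\Big(\sum_k|x_k|\sqrt{2R^kQ_{kk}}\Big)^2.$$

**Proof.** The impulse response is $h(t)=\sum_k(-1)^ka_k(t)$, where $a_k(t)=R^{k/q}e^{-R^kt}$. The sequence $k\mapsto a_k(t)$ is log-concave, hence unimodal. Split the sum just after its largest term. The two parts are alternating sums of monotone terms, with opposite signs, and each has modulus at most $\max_ka_k(t)$. Thus $|h|^q\le\sum_ka_k^q$, and $\|h\|_q^q\le n/q$.

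By (2), $\Delta\succeq0$. Since $\Delta_{kl}=(R^k+R^l)Q_{kl}$, the inequality $|\Delta_{kl}|\le\sqrt{\Delta_{kk}\Delta_{ll}}$ gives the last claim. It also gives
$$|Q_{kl}|\le2R^{-|k-l|/2}\sqrt{Q_{kk}Q_{ll}}.$$
After scaling $Q$ to unit diagonal, its absolute off-diagonal row sums are at most $4\sum_{j\ge1}9^{-j}=\frac12$. Gershgorin's theorem completes the proof. ∎

**Proof of Theorem 2.** Part (i) is the case of Theorem 4 with no control input, where $J_q=N_q$. The proof in Appendix B includes this case.

For (ii), let $R=81$ and $m=\min\{n,\lceil q/9\rceil\}$, and let $Q$ be a $q$-certificate. Take a block of $m$ consecutive indices ending at $l$. Let $x$ be its indicator vector and $\tau$ the sum of $Q_{kk}$ over the block. Lemma 1 and the Cauchy–Schwarz inequality give
$$x^\top Qx\le\tfrac32\tau,\qquad x^\top\Delta x\le3R^l\tau .$$
Also $Cx\ge mR^{(l-m+1)/q}$. Raising (2) to the power $2/q$, we get
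$$m^2R^{2(l-m+1)/q}\le(x^\top Qx)^s\Big(\frac q2\,x^\top\Delta x\Big)^{2/q}\le\frac32\,\tau\,(qR^l)^{2/q}.$$
Since $R^{-2(m-1)/q}\ge81^{-2/9}>\frac13$, it follows that $\tau\ge\frac29m^2q^{-2/q}$.

There are $\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks, and the entries of $B$ are $\pm1$. Hence
$$B^\top QB\ge\frac12\sum_kQ_{kk}\ge\frac{nm}{18}\,q^{-2/q}.$$
Divide by $\|\mathcal S\|_{q,i}^2\le(n/q)^{2/q}$ and use $m\ge\min\{q,n\}/9$. The squared ratio is at least $\Gamma_q(n)^2/162$, and $162<13^2$. ∎

**Proof of Theorem 3.** Let $Q$ be a $q$-certificate. Take $x=(1,\epsilon,0,\dots,0)^\top$ with $\epsilon=\sqrt{Q_{11}/(RQ_{22})}$. By Lemma 1, $x^\top Qx\ge Q_{11}/2$ and $x^\top\Delta x\le8RQ_{11}$. Since $q/2-1<0$, (2) yields
$$(\epsilon R^{2/q})^q\le|Cx|^q\le8qR\,(Q_{11}/2)^{q/2}.$$
Raising to the power $2/q$ and cancelling $Q_{11}$ gives $Q_{22}\ge2(8q)^{-2/q}R^{2/q-1}$. Now use $B^\top QB\ge Q_{22}/2$ and $\|\mathcal S\|_{q,i}\le(n/q)^{1/q}$. ∎

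**Proof of Proposition 1.** Each $a_k^q$ has integral $1/q$. As $R\to\infty$, all but $o(1)$ of it lies in $(R^{-k-1/2},R^{-k+1/2})$, and these intervals are disjoint. Hence, uniformly in $x$,
$$N_q(x)=(1+o(1))\,q^{-1/q}\Big(\sum_k|x_k|^q\Big)^{1/q}.$$
Testing on coordinate vectors gives $\operatorname{trace}Q\ge(1-o(1))q^{-2/q}n$. Averaging over sign vectors gives $\operatorname{trace}Q\le(1+o(1))\kappa^2q^{-2/q}n^{2/q}$. Comparing the two proves the claim. ∎

### B. Proofs for Section III – State-Feedback and Filtering

From now on $0<s<1$. If the LMIs are infeasible, Lemma 3 supplies multipliers, and Lemma 4 turns them into a dissipative system. Lemma 2 bounds the response of that system in $L_p$. Pairing this response with the output $z$ then gives a contradiction.

**Lemma 2.** *Let $\hat A\in\mathbb R^{r\times r}$ with $r\le n$, let $\Lambda\succeq0$ be diagonal, and suppose that*
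$$\hat E\hat E^\top\preceq I,\qquad \operatorname{He}\hat A+\hat E\Lambda\hat E^\top+\hat H\hat H^\top=0.\tag{11}$$
*For any $F$ of compatible size, the columns $\psi_j$ of $\Psi(t)=F\rho(\Lambda)^{1/2}\hat E^\top e^{\hat At}\hat H$ satisfy*
$$\sum_j\|\psi_j\|_p^2\le c_n^2\,|F|^2,\qquad c_n^2:=s^{-s}\min\{q,4n\}\,n^s<6\,\Gamma_q(n)^2.$$

**Proof.** The last inequality follows from $s^{-s}\le e^{1/e}<\frac32$. Since $\rho(0)=0$, we may delete the zero diagonal entries of $\Lambda$ together with the corresponding columns of $\hat E$ and $F$. So assume $\Lambda\succ0$. Put
$$U_1(t)=\hat E^\top e^{\hat At},\qquad U_2(t)=e^{\hat At}\hat H,\qquad G(t)=\hat E^\top e^{\hat At}\hat H.$$
Then $G(t+\tau)=U_1(t)U_2(\tau)$ and $\Psi=s^{-s/2}F\Lambda^{s/2}G$. Differentiating $e^{\hat A^\top t}e^{\hat At}$ and $e^{\hat At}e^{\hat A^\top t}$ and using (11), we obtain
$$\sigma_{\max}(U_1(t))\le1,\qquad \int_0^\infty U_1^\top\Lambda U_1\,dt\preceq I,\qquad \int_0^\infty U_2U_2^\top dt\preceq I.\tag{12}$$
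We may assume that $G\not\equiv0$.

*First estimate.* Define
$$\Omega(t)=\int_t^\infty GG^\top d\tau,\qquad \phi(t)=\operatorname{trace}(\Lambda\Omega(t)).$$
The function $\phi$ is continuous, nonincreasing and tends to zero. It is positive because $G$ is analytic. By (12),
$$\Omega(t)\preceq U_1(t)U_1(t)^\top\preceq I,\qquad \int_0^\infty\phi\,dt\le r\le n.$$

For $v>0$, the set $\{t\ge0\mid\phi(t)\le v\}$ is a half-line $[t_v,\infty)$. At $t=t_v$ we have $\Omega^{1/2}\Lambda\Omega^{1/2}\preceq vI$, and hence $\Omega^{1/2}(I+\Lambda/v)\Omega^{1/2}\preceq2I$. Equivalently,
$$\Omega(t_v)\preceq2v\,(vI+\Lambda)^{-1}.$$
Write $\phi^{-s}=\int_\phi^\infty sv^{-s-1}dv$ and exchange the integrals:
$$\begin{aligned}
\int_0^\infty\phi^{-s}GG^\top dt&=\int_0^\infty sv^{-s-1}\Omega(t_v)\,dv\\
&\preceq2s\int_0^\infty v^{-s}(vI+\Lambda)^{-1}dv=\frac{2\pi s}{\sin\pi s}\,\Lambda^{-s}\preceq q\,\Lambda^{-s}.
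\end{aligned}$$
The last step uses $\sin\pi s\ge\pi s(1-s)$ and $1-s=2/q$.

Since $s=(2-p)/p$, Hölder's inequality gives $\|\psi_j\|_p^2\le(\int\phi)^s\int\phi^{-s}|\psi_j|^2$. Summing over $j$,
$$\sum_j\|\psi_j\|_p^2\le n^s\int_0^\infty\phi^{-s}|\Psi|^2dt\le s^{-s}q\,n^s|F|^2.$$

*Second estimate.* For any vector $\xi$, Hölder's inequality gives $|\Lambda^{s/2}\xi|\le|\Lambda^{1/2}\xi|^s|\xi|^{1-s}$. Hence $\sigma_{\max}(\Lambda^{s/2}U_1)\le|\Lambda^{1/2}U_1|^s$, and
$$|\Psi(2t)|\le s^{-s/2}|F|\;|\Lambda^{1/2}U_1(t)|^s\,|U_2(t)|.$$
By (12), both $\Lambda^{1/2}U_1$ and $U_2$ have $L_2$-norm at most $\sqrt n$. As $1/p=s/2+1/2$, it follows that
$$\|\Psi\|_p\le2^{1/p}s^{-s/2}n^{(1+s)/2}|F|.$$
Since $p\le2$, Minkowski's inequality gives $\sum_j\|\psi_j\|_p^2\le\|\Psi\|_p^2\le4s^{-s}n^{1+s}|F|^2$. ∎

**Lemma 3.** *Let $\mathbf P,\mathbf A,\mathbf B,\mathbf C$ be affine in finitely many variables. Allow $\mathbf B$ also to depend continuously on a parameter in a nonempty compact set, and impose (7) for all its values. Suppose that (6), (7) have no solution.*

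*Then there exist matrices $E,F,H,W$, not all zero, a diagonal $\Lambda\succeq0$, and instances $\mathbf B_j$ of $\mathbf B$ such that*
$$\langle\Sigma,\mathbf P\rangle-2\langle EE^\top,\mathbf A\rangle-2\langle\Phi,\mathbf CE\rangle-2\sum_jh_j^\top\mathbf B_jw_j+|F|^2+\gamma^2|W|^2\tag{13}$$
*is a nonpositive constant, independent of the variables. Here $h_j,w_j$ are the columns of $H,W$, and*
$$\Sigma=E\Lambda E^\top+HH^\top,\qquad \Phi=F\rho(\Lambda)^{1/2}.$$

**Proof.** After congruence with $\operatorname{diag}((1+\lambda)^{-1/2}I,I)$, the matrix in (6) extends continuously to $\lambda=\infty$, with value $\operatorname{diag}(\mathbf P,I)$. Evaluate the quadratic forms of these matrices and of those in (7) on unit vectors. This gives a compact set of affine functions $a^\top v+b$ of the variable vector $v$. Its convex hull is also compact.

Suppose that the hull contains no nonpositive constant function. Strictly separating it from the closed ray of such functions gives $v$ and $v_0\ge0$ with $a^\top v+bv_0>0$ on the hull. By compactness we may increase $v_0$ slightly. Then $v/v_0$ solves (6), (7), a contradiction.

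So some finite convex combination is a nonpositive constant. Absorb its weights and the congruences into the vectors. A vector $(e,f)$ at $\lambda=\infty$ can be replaced by $(e,0)$ in (7) together with $(0,f)$ in (6) at $\lambda=0$. Denote the vectors for (6) by $(e_i,-f_i)$, with parameters $\lambda_i$, and those for (7) by $(h_j,-w_j)$. Collecting them as columns gives (13). ∎

**Lemma 4.** *Let $\Lambda\succeq0$ and $Z=EE^\top$, and suppose that*
$$B^\top Z+D^\top\Phi E^\top=0,\qquad \operatorname{He}(A^\top Z+C^\top\Phi E^\top)=E\Lambda E^\top+HH^\top.\tag{14}$$
*Write $E=\Pi\hat E$, where $\Pi$ has full column rank and $\hat E\hat E^\top=I$. Then there are $\hat A,\hat H$ satisfying (11) and*
$$H=\Pi\hat H,\qquad A^\top\Pi+C^\top\Phi\hat E^\top=-\Pi\hat A,\qquad B^\top\Pi+D^\top\Phi\hat E^\top=0.\tag{15}$$
*If $\Phi=0$ and $(A,B)$ is stabilizable, then $E=0$ and $H=0$.*

**Proof.** Put $S=A^\top\Pi+C^\top\Phi\hat E^\top$. The second equation of (14) reads
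$$S\Pi^\top+\Pi S^\top=\Pi\hat E\Lambda\hat E^\top\Pi^\top+HH^\top.$$
Let $\Pi^\top v=0$. Evaluating the quadratic form at $v$ gives $H^\top v=0$. Multiplying the equation by $v$ then gives $S^\top v=0$. So the ranges of $H$ and $S$ lie in the range of $\Pi$, which defines $\hat H$ and $\hat A$. Cancelling $\Pi$ and $\Pi^\top$ in (14) gives (11) and (15).

Now let $\Phi=0$ and suppose $E\ne0$. By (11), $\hat A$ has an eigenvector $\xi$ whose eigenvalue has nonpositive real part. By (15), $\Pi\xi$ is an eigenvector of $A^\top$ whose eigenvalue has nonnegative real part, and $B^\top\Pi\xi=0$. This contradicts stabilizability. Hence $E=0$, and then $H=0$. ∎

**Proof of Theorem 4.** We have $|z|^2=|Cx|^2+|Du|^2$, so $z\in L_q$ implies $Cx,u\in L_q$. Choose $L$ with $A+LC$ stable. The equation $\dot x=(A+LC)x-LCx+Bu$ then shows that $x(t)\to0$. Observability on $[0,1]$ gives $|x_0|\le\mathrm{const}\cdot\|z\|_q$, and stabilizability makes $J_q$ finite. Hence $J_q$ is a norm, and its unit ball is compact.

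Suppose that the LMIs have no solution, and apply Lemma 3. Here $\mathbf B_j=x_j$ with $J_q(x_j)\le1$, and the $w_j$ are scalars. The coefficients of $Y$ and $P$ in (13) vanish, which is exactly (14). The constant term gives
$$|F|^2+\gamma^2|W|^2\le2\sum_jw_j\,h_j^\top x_j.\tag{16}$$

Apply Lemma 4, and let $\hat h_j$ be the columns of $\hat H$. Set
$$\eta_j(t)=\Pi e^{\hat At}\hat h_j,\qquad \psi_j(t)=\Phi\hat E^\top e^{\hat At}\hat h_j.$$
The function $\eta_j$ is bounded and $\eta_j(0)=h_j$. By (15),
$$\dot\eta_j=-A^\top\eta_j-C^\top\psi_j,\qquad B^\top\eta_j=-D^\top\psi_j.$$
Therefore $\frac{d}{dt}(\eta_j^\top x)=-\psi_j^\top z$ along any trajectory of (5). If $x(0)=x_j$ and $z\in L_q$, integration gives $h_j^\top x_j=\int_0^\infty\psi_j^\top z\,dt$. Applying Hölder's inequality and taking the infimum over inputs, we obtain $|h_j^\top x_j|\le\|\psi_j\|_p$.

By Lemma 2, the right side of (16) is at most $2c_n|F||W|$. Since $c_n<\gamma$, this forces $F=0$ and $W=0$. Lemma 4 then gives $E=0$ and $H=0$, a contradiction.

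Thus a solution exists, and $P\succ0$ by (7). Take the Schur complement in (6) and apply the congruence $Q=P^{-1}$. This gives the strict form of (3) for $(C+DK,A+BK)$ and all $\lambda\ge0$. The case $\lambda=0$ gives stability, and Theorem 1(ii) shows that $Q$ is a $q$-certificate. Finally, (7) gives $x_0^\top Qx_0<\gamma^2$ whenever $J_q(x_0)\le1$. ∎

**Proof of Theorem 5.** We adapt the classical argument of averaging a linear operator over translations. Let $r=\lfloor n/2\rfloor$, and let $N$ be a power of two with $2r\le N<4r$. The Rudin–Shapiro construction [12] gives signs $\sigma_k=\pm1$ such that
$$g(t)=\sum_{k=1}^N\sigma_ke^{2\pi \mathrm ikt}\quad\text{satisfies}\quad|g(t)|\le\sqrt{2N}\ \text{ for all real }t.$$
After changing the overall sign if necessary, choose a set $\mathcal K$ of $r$ indices with $\sigma_k=1$. Consider the complex plant
$$\dot x_k=(1+2\pi \mathrm ik)x_k+u\quad(k\in\mathcal K),\qquad z=(r^{-1/2}x,\ u).$$
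As a real plant it has order $2r$ and two inputs, and it satisfies the assumptions. If $n$ is odd, append an uncontrolled stable state, include it in $z$, and start it at zero.

Suppose that a real-linear map $x_0\mapsto u$ achieves $\|z\|_q\le\kappa J_q(x_0)$ for all $x_0\in\mathbb C^r$. Define a $1$-periodic function by
$$U[x_0](t)=-\sum_{l\ge0}e^{-(t+l)}u(t+l),\qquad 0\le t<1.$$
Since $x(t)\to0$, the $k$th Fourier coefficient of $U[x_0]$ equals $(x_0)_k$ for $k\in\mathcal K$. Also $\|U[x_0]\|_{L_q(0,1)}\le2\kappa J_q(x_0)$. Because $J_q(\mathrm ix_0)=J_q(x_0)$, both properties persist if $U[x_0]$ is replaced by $\frac12(U[x_0]-\mathrm iU[\mathrm ix_0])$. So we may assume that $U$ is complex-linear.

Let $x^\theta=(e^{-2\pi \mathrm ik\theta})_{k\in\mathcal K}$. The input equal to $-e^tg(t-\theta)$ on $[0,1]$, and zero afterwards, steers $x^\theta$ to zero at time $1$. Along this trajectory $|x_k(t)|\le\sup|u|\le e\sqrt{2N}$. Hence
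$$J_q(x^\theta)\le2e\sqrt N<4e\sqrt r.$$

Complex linearity and the Fourier conditions give
$$\int_0^1U[x^\theta](t+\theta)\,d\theta=\sum_{k\in\mathcal K}e^{2\pi \mathrm ikt}.$$
The left side has $L_q(0,1)$-norm at most $8e\kappa\sqrt r$. The right side has real part at least $r/2$ for $|t|\le1/(6N)$, so its norm is at least $\frac r2(12r)^{-1/q}$. Using $q>2$ and $r\ge n/3$, we get
$$\kappa\ge\frac{r^{1/2-1/q}}{16e\sqrt{12}}>\frac{n^{1/2-1/q}}{300}.\qquad∎$$

**Proof of Theorem 6.** The transposed plant is
$$\dot\eta=A^\top\eta+C^\top v,\qquad \zeta=B^\top\eta+D^\top v,\qquad \eta(0)=\xi.$$
Let $J_q$ be its optimal cost, and let $J_{q,T}(\xi)=\inf_v\|\zeta\|_{L_q(0,T)}$. Theorem 4 and transposition give stability and
$$\|\mathcal S_L\|_{\infty,p}\le\sqrt6\,\Gamma_q(n)\max_{|c|=1}J_q(C_z^\top c).$$
It remains to bound the maximum by $\nu(C_z)$.

Differentiating $\eta(t)^\top x(T-t)$ yields
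$$\xi^\top x(T)+\int_0^Tv(t)^\top y(T-t)\,dt=\int_0^T\zeta(t)^\top w(T-t)\,dt.$$
The outputs $\zeta$ form an affine subspace of $L_q(0,T)$. By the Hahn–Banach theorem, there is $w$ with $\|w\|_p\le1$ for which the right side equals $J_{q,T}(\xi)$ for every $v\in L_q(0,T)$. For this $w$ we have $y=0$ on $(0,T)$ and $\xi^\top x(T)=J_{q,T}(\xi)$. No estimator distinguishes $w$ from $-w$. Taking $\xi=C_z^\top c$ with $|c|=1$, we obtain
$$\nu(C_z)\ge|C_zx(T)|\ge J_{q,T}(C_z^\top c).$$

Finally, $\sup_TJ_{q,T}=J_q$. Indeed, inputs that are optimal to within $1/T$, extended by zero, are bounded in $L_q(0,\infty)$. Take a weak limit along a sequence $T\to\infty$. By weak lower semicontinuity, its cost on every finite interval is at most $\sup_TJ_{q,T}(\xi)$. ∎

### C. Proof of Theorem 7 of Section IV – Output-Feedback Control

**(i)** Since $\mathbf P\succ0$, we have $Y\succ0$ and $N\prec0$. Let $(\mathcal A,\mathcal B,\mathcal C)$ be the closed-loop matrices in the coordinates $(x,\xi)$, and put
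$$T=\begin{bmatrix}Y&I\\Y&0\end{bmatrix},\qquad \mathcal Q=\begin{bmatrix}X&N\\N&-N\end{bmatrix}.$$
Multiplication gives
$$T^\top\mathcal QT=\mathbf P,\qquad T^\top\mathcal Q\mathcal AT=\mathbf A,\qquad T^\top\mathcal Q\mathcal B=\mathbf B,\qquad \mathcal CT=\mathbf C.$$
By (6), $\mathcal A$ is stable and $\mathcal Q$ is a $q$-certificate. By (7), $\mathcal B^\top\mathcal Q\mathcal B\prec\gamma^2I$.

**(ii)** Fix a stabilizing controller (8) whose gain $\mu'$ satisfies $c_{2n}\mu'<\gamma$. Suppose that the LMIs have no solution, and apply Lemma 3. Partition $E$, $H$ and $\Sigma$ according to (9), and put $Z_i=E_iE_i^\top$.

*Step 1: the multiplier equations.* The coefficient of $M_0$ in (13) gives $E_2E_1^\top=0$. The coefficients of $M_1$ and $Y$ give (14) for $(A,B_2,C_2,D_2)$ and $(E_1,H_1)$. The coefficients of $M_2$ and $X$ give
$$C_1Z_2+D_1WH_2^\top=0,\qquad \operatorname{He}(AZ_2+B_1WH_2^\top)=\Sigma_{22}.\tag{17}$$
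The constant term gives
$$|F|^2+\gamma^2|W|^2\le2\beta,\qquad \beta:=\langle\Phi,C_2E_2\rangle+\langle H_1,B_1W\rangle-\operatorname{trace}\Sigma_{12}.\tag{18}$$

We will show, using only the coefficient equations, that
$$\beta\le c_{2n}\,\mu'\,|F|\,|W|.\tag{19}$$
Together with (18), this forces $F=0$ and $W=0$. The last part of Lemma 4 then applies to the first block with the pair $(A,B_2)$, and to (17) with the pair $(A^\top,C_1^\top)$. It gives $E=0$ and $H=0$, a contradiction.

*Step 2: reduction to $Z_2\succ0$.* Put $\Theta=B_1^\top\Theta_0-D_1^\top(D_1D_1^\top)^{-1}C_1$. Then $C_1+D_1\Theta=0$ and $B_1\Theta=B_1B_1^\top\Theta_0$. By controllability, choose $\Theta_0$ so that $-(A+B_1\Theta)$ is stable. Let $Z_0\succ0$ solve $\operatorname{He}((A+B_1\Theta)Z_0)=I$. Append the columns
$$\begin{bmatrix}0\\\epsilon Z_0^{1/2}\end{bmatrix}\text{ to }E,\qquad \begin{bmatrix}0\\\epsilon I\end{bmatrix}\text{ to }H,\qquad \epsilon\Theta Z_0\text{ to }W,$$
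and pad $F$ and $\Lambda$ with zeros. This preserves the coefficient equations, $\beta$ and $|F|$. It changes $|W|^2$ by $O(\epsilon^2)$ and makes $Z_2$ positive definite. Letting $\epsilon\to0$, we see that it suffices to prove (19) when $Z_2\succ0$.

*Step 3: a dissipative system of order at most $2n$.* Lemma 4, applied to the first block, gives $\Pi_1,\hat E_1,\hat H_1,\hat A_1$. For the second block, put $\Pi_2=Z_2^{1/2}$, $\hat E_2=\Pi_2^{-1}E_2$ and $\hat H_2=\Pi_2^{-1}H_2$. Then
$$A\Pi_2+B_1W\hat H_2^\top=-\Pi_2\hat A_2^\top,\qquad C_1\Pi_2+D_1W\hat H_2^\top=0,\tag{20}$$
where the first equation defines $\hat A_2$ and the second follows from (17).

Stack the blocks into $\hat E$ and $\hat H$, and let $\hat\Sigma=\hat E\Lambda\hat E^\top+\hat H\hat H^\top$. Since $E_2E_1^\top=0$, we have $\hat E\hat E^\top=I$. Lemma 4 and (17) give $\operatorname{He}\hat A_i=-\hat\Sigma_{ii}$. Therefore
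$$\hat A=\begin{bmatrix}\hat A_1&-\hat\Sigma_{12}\\0&\hat A_2\end{bmatrix}$$
satisfies (11). Let $\Xi_1(t),\Xi_2(t)$ be the block rows of $e^{\hat At}\hat H$. They are bounded, and
$$\Xi_2(t)=e^{\hat A_2t}\hat H_2,\qquad \Psi=\Phi\hat E_1^\top\Xi_1+\Phi\hat E_2^\top\Xi_2.$$

*Step 4: pairing with the fixed closed loop.* Let $\mathbf x(t)$ and $\mathbf z(t)$ be the matrices whose $j$th columns are the plant state and the output produced by the impulse $w=w_j\delta(t)$. They decay exponentially, and $\mathbf x(0)=B_1W$.

For a vector $v$ and $t\le0$, take
$$w(t)=W\Xi_2(-t)^\top v,\qquad x(t)=\Pi_2e^{-\hat A_2^\top t}v,\qquad \xi(t)=0.$$
By (20), this is a closed-loop trajectory with $y=0$ and $u=0$. It is bounded on $(-\infty,0]$ and the closed loop is stable, so it equals the convolution of $w$ with the impulse response. Evaluating at $t=0$ gives
$$\int_0^\infty\mathbf x\,\Xi_2^\top dt=\Pi_2,\qquad \int_0^\infty\mathbf z\,\Xi_2^\top dt=C_2\Pi_2.\tag{21}$$

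Next, (15) for the first block gives
$$\frac d{dt}\langle\Pi_1\Xi_1,\mathbf x\rangle=-\langle\Phi\hat E_1^\top\Xi_1,\mathbf z\rangle-\langle\Pi_1\hat\Sigma_{12}\Xi_2,\mathbf x\rangle.$$
Integrating and using (21), we find
$$\int_0^\infty\langle\Psi,\mathbf z\rangle\,dt=\langle H_1,B_1W\rangle-\langle\Pi_1\hat\Sigma_{12},\Pi_2\rangle+\langle\Phi\hat E_2^\top,C_2\Pi_2\rangle=\beta.$$
The $j$th column of $\mathbf z$ has $L_q$-norm at most $\mu'|w_j|$. Hence $\beta\le\mu'\sum_j\|\psi_j\|_p|w_j|$, and Lemma 2 with $2n$ in place of $n$ gives (19).

**(iii)** Take $(A,B,C)$ from $\mathcal S_{n,81}$, and set
$$B_1=\begin{bmatrix}B&0\end{bmatrix},\quad D_1=\begin{bmatrix}0&1\end{bmatrix},\quad C_2=\begin{bmatrix}C\\0\end{bmatrix},\quad D_2=\begin{bmatrix}0\\1\end{bmatrix},\quad B_2=0,\quad C_1=0.$$
The assumptions hold, and $\mu=\|\mathcal S_{n,81}\|_{q,i}$ is attained with $u=0$. The principal submatrices of (6) and (7) obtained by deleting the first $n$ rows and columns show that $X$ is a $q$-certificate for $(C,A)$ and that $B^\top XB<\gamma^2$. Theorem 2(ii) gives the claim. ∎
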